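# A Cube-Root Law for Incremental Skip-gram with Negative Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental skip-gram with negative sampling (SGNS) rewrites its unigram table while it reads the training data. Kaji and Kobayashi (2017) bounded the mean squared difference between its objective and the batch objective by $O(\log n/n)$ after $n$ words. We determine how far any rule for updating the table can improve this bound. We assume a fixed finite vocabulary and a Markov source with positive transition probabilities, which includes independent words.

If an average fraction $O(n^{-\beta})$ of the table may be rewritten per word, where $0<\beta\le 3/2$, the optimal rate is $n^{-2+2\beta/3}$. A single-pass algorithm attains it uniformly over embeddings with bounded scores. The matching lower bound holds for almost every embedding, on average over data sizes between $n$ and $2n$, even for rules that see all the data in advance. The original algorithm has $\beta=1$ and rate exactly $1/n$, whereas the optimum at that cost is $n^{-4/3}$.

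## 1 Introduction

SGNS (Mikolov et al., 2013) draws its negative samples from a distribution that depends on the whole corpus. A single-pass learner has to use something else. Kaji and Kobayashi (2017) use the distribution computed from the words read so far, and they store it in an adaptive unigram table. At the $n$-th word, a fraction of order $1/n$ of this table is rewritten. Their analysis shows that the difference between the incremental and batch objectives has second moment $O(\log n/n)$.

It is natural to expect that only the logarithm can be removed, since $n$ words determine the noise distribution only to within $n^{-1/2}$. However, the batch objective contains the sampling fluctuations of the particular corpus, and matching it requires following those fluctuations. The limiting resource is how much the table is allowed to change.

This paper establishes the resulting trade-off for a fixed vocabulary and a Markov source with positive transitions. Suppose that the fraction of the table rewritten per word is of order $\varepsilon=n^{-\beta}$, with $0<\beta\le3/2$. Then the smallest achievable objective difference has order

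$$
\frac{1}{n\,\varepsilon^{1/3}}.
$$

The lower bound holds for almost every embedding and, as an average over data sizes in $(n,2n]$, for every update rule. The upper bound is attained at every $n$ by a single-pass method that we call *compensated SGNS*. The square of this quantity also gives the optimal excess batch loss of the minimizer, provided that the dimension is at least the vocabulary size and the scores are restricted to a sufficiently large bounded interval. Section 4.3 contains the formal statement, which covers every smoothing parameter $0<\alpha\le1$.

Three further results locate natural algorithms on this trade-off. First, the original algorithm has second moment of order exactly $1/n$, and so does an oracle that uses the true noise distribution throughout. Second, for independent words, a table chosen before the current target word is seen cannot bring the excess loss above below order $n^{-3/2}$. Third, computing the noise distribution separately on mini-batches of size about $n^{2/3}$ attains the optimal rate $n^{-4/3}$ at the original update cost. Kaji and Kobayashi (2017, Section 3.1) mention this last alternative but set it aside as hard to justify.

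## 2 Incremental SGNS Overview

We first fix notation and describe the class of methods to be compared.

Let $w_1,w_2,\dots$ be words from $\mathcal W=\{1,\dots,V\}$, with $V\ge2$. Let $X_i\in\mathbb R^V$ be the indicator vector of $w_i$, and put

$$
f_n=\sum_{i\le n}X_i,\qquad Y_n=\frac{f_n}{n},\qquad q_n=g(Y_n),\qquad g_v(x)=\frac{x_v^\alpha}{\sum_{v'}x_{v'}^\alpha}.
$$

The parameter $\theta$ consists of target and context vectors $\mathbf t_w,\mathbf c_v\in\mathbb R^d$. We call $\mathbf t_w\cdot\mathbf c_v$ a *score* and write $\psi^\pm_{w,v}=\log\sigma(\pm\mathbf t_w\cdot\mathbf c_v)$, where $\sigma$ is the sigmoid function.

**Definition 1.** A *schedule* is any sequence $p_1,p_2,\dots$ of random probability vectors on $\mathcal W$. It may depend on all past and future words, on the law of the data, and on additional randomness.

The vector $p_i$ is the noise distribution used for the target $w_i$. With window size $c$ and $k$ negative samples, a schedule defines the objective

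$$
\mathcal L_{\mathrm I,n}(\theta)=-\frac1n\sum_{i=1}^n\ \sum_{0<|j|\le c}\Bigl(\psi^+_{w_i,w_{i+j}}+k\sum_v p_i(v)\,\psi^-_{w_i,v}\Bigr).
$$

Positive terms with $i+j\notin[1,n]$ are omitted. The batch objective $\mathcal L_{\mathrm B,n}$ is obtained by replacing every $p_i$ with $q_n$. Incremental SGNS is the schedule $p_i=q_i$.

**Definition 2.** Write $\operatorname{Avg}_n x_i=\frac1n\sum_{i=n+1}^{2n}x_i$. The *update cost* of a schedule is

$$
\varepsilon_n=\operatorname{Avg}_n\mathbb E\,\mathrm{TV}(p_i,p_{i-1}),
$$

where $\mathrm{TV}$ is total variation distance.

Consider a unigram table with $\tau$ cells, each distributed as $p_i$ at step $i$, given the data and the schedule. A cell changes with probability at least $\mathrm{TV}(p_i,p_{i-1})$. The table therefore needs at least $\tau\varepsilon_n$ expected writes per word, and Section 3.2 shows that this many suffice.

## 3 Compensated SGNS

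We describe the algorithm (Section 3.1), the maintenance of its table (Section 3.2), and its resource use (Section 3.3).

### 3.1 Algorithm

Algorithm 1 keeps an account $Q$ of the negative-sample weight that each word pair is owed relative to batch SGNS. It works in blocks of growing length $T$. The debt summed over targets, $Q^\top\mathbf 1$, is repaid within one block.

The debt specific to a target is repaid about $T$ times more slowly. This second correction changes the table whenever the target changes, so it must be much smaller.

> **Algorithm 1: Compensated SGNS with parameter $\beta\in(0,3/2]$**
>
> 1. Set $\gamma=2\beta/3$. Set $\lambda=1$ if $\gamma<1/2$, and $\lambda=0$ otherwise.
> 2. Train on $w_1$ with $p_1=q_1$. Set $s=1$ and $Q=0\in\mathbb R^{V\times V}$.
> 3. Set $T=\lceil s^\gamma\rceil$ and $t=s+T$. For each $w$, let
> $$u(w)=\frac{Q^\top\mathbf 1}{T}+\lambda\,\frac{Q(w,\cdot)^\top}{T^2}.$$
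> 4. If some $q_s+u(w)$ has a negative entry, *reset* $Q$ and all $u(w)$ to zero.
> 5. For $i=s+1,\dots,t$, train on $w_i$ with $p_i=q_s+u(w_i)$.
> 6. Set $Q\leftarrow Q+f_t(q_t-q_s)^\top-\sum_{i=s+1}^tX_i\,u(w_i)^\top$. Set $s\leftarrow t$ and return to line 3.

Every row of $Q$ sums to zero, so each $p_i$ is a probability vector. It depends only on $w_1,\dots,w_i$. The algorithm needs neither the law of the data nor its eventual size.

### 3.2 Efficient implementation

The table can be moved from $p$ to $p'$ by the usual maximal coupling. Mark each cell holding $v$ with probability $(1-p'(v)/p(v))_+$, and redraw the marked cells from the distribution proportional to $(p'-p)_+$. This takes $\tau\,\mathrm{TV}(p,p')$ writes in expectation.

For $\beta\ge3/4$, the matrix $Q$ need not be stored. If $s'$ is the block boundary before $s$, line 6 gives $Q^\top\mathbf 1=s(q_s-q_{s'})$. The rule becomes

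$$
p_i=q_s+\frac sT\,(q_s-q_{s'}),
$$

with $q_s$ used instead if this vector has a negative entry.

### 3.3 Computational complexity

For $\beta\ge3/4$, computing the schedule takes $O(V)$ space, $O(1)$ operations per word, and $O(V)$ operations per block. For $\beta<3/4$, it takes $O(V^2)$ space, $O(V)$ operations per word, and $O(V^2)$ operations per block. The cost $\varepsilon_n$ counts table writes and does not include this arithmetic.

## 4 Theoretical Analysis

We express the objective difference through a single matrix (Section 4.1), bound it from both sides (Section 4.2), and derive the main result (Section 4.3). We then consider target-blind schedules (Section 4.4) and mini-batches (Section 4.5).

**Assumption.** Throughout, the words form a Markov chain whose transition matrix $\Pi$ has all entries at least some $\rho>0$. Its stationary distribution is $\mu$, and $q=g(\mu)$.

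Independent words with positive probabilities are a special case.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|Z\|_r=(\mathbb E|Z|^r)^{1/r}$. Constants $C$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, may depend on $\Pi,\alpha,c,k$ and, where present, on $\beta,\theta,r$ and the score bound $B$. They do not depend on $n$ or on the schedule. The symbols $O,\Omega,\Theta$ may also hide constants from the hypotheses.

### 4.1 Objective difference

Define the *deficit matrix*

$$
D_n=f_nq_n^\top-\sum_{i\le n}X_ip_i^\top=\sum_{i\le n}X_i(q_n-p_i)^\top.
$$

Let $\Psi=(\psi^-_{w,v})$. The positive terms of the two objectives cancel, so

$$
\Delta\mathcal L_n(\theta):=\mathcal L_{\mathrm B,n}(\theta)-\mathcal L_{\mathrm I,n}(\theta)=-\frac{2ck}{n}\langle D_n,\Psi\rangle. \tag{1}
$$

Let $\Theta_B$ be the set of parameters whose scores all lie in $[-B,B]$. Then

$$
\sup_{\theta\in\Theta_B}|\Delta\mathcal L_n(\theta)|\lesssim |D_n|/n. \tag{2}
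$$

For $s<n$, the definition also gives

$$
D_n=D_s+f_n(q_n-q_s)^\top-\sum_{i=s+1}^nX_i(p_i-q_s)^\top. \tag{3}
$$

A lower bound must exclude some parameters. For example, $\Delta\mathcal L_n(0)=0$ for every schedule. To state the condition, let $J$ be the Jacobian of $g$ at $\mu$:

$$
J_{v,w}=\alpha q_v(\delta_{v,w}-q_w)/\mu_w,\qquad J\mu=0.
$$

**Definition 3.** For a probability vector $p$, put $b(p)=\Psi(q-p)+J^\top\Psi^\top\mu$. The parameter $\theta$ is *generic* if $\min_p|b(p)|>0$.

**Lemma 1.** *In every dimension $d\ge1$, Lebesgue-almost every $\theta$ is generic.*

*Proof.* See Appendix B.1. ∎

### 4.2 Moments of the objective difference

#### 4.2.1 Lower bound

Let $\zeta_n=\operatorname{Avg}_n\mathbb E|p_i-q|$ be the error of the schedule as an estimate of the true noise distribution.

**Theorem 2.** *For every generic $\theta$, there are $\varepsilon_0>0$ and $n_0$ such that the following hold for every schedule and every $n\ge n_0$.*

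*(a) If $\varepsilon_n\le\varepsilon_0$, then $\operatorname{Avg}_n\mathbb E|\Delta\mathcal L_i(\theta)|\gtrsim n^{-1}\min\{\varepsilon_n^{-1/3},\sqrt n\}$.*

*(b) If $\zeta_n\le\varepsilon_0$, then $\operatorname{Avg}_n\mathbb E|\Delta\mathcal L_i(\theta)|\gtrsim n^{-1}\min\{\zeta_n^{-1},\sqrt n\}$.*

*Sketch of proof.* Freeze the table at $p$ for $T$ words with count vector $h$. To first order, $\langle D,\Psi\rangle$ changes by $h\cdot b(p)$. Over a constant number of consecutive blocks, no choice of $p$ makes all these changes smaller than order $\sqrt T$, even with hindsight. Moving the table at rate $\varepsilon_n$ cancels only $O(T^2\varepsilon_n)$ of them. Taking $T$ to be a small multiple of $\min\{\varepsilon_n^{-2/3},n\}$ gives (a). Appendix B.2 contains the complete proof of both parts. ∎

Part (b) says that an accurate estimate of $q$ cannot follow the batch objective closely. This determines the rate of the original algorithm.

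**Theorem 3.** *If $\|p_i-q\|_2=O(i^{-1/2})$, then $\mathbb E|D_n|^2=O(n)$ and, for generic $\theta$,*

$$
\operatorname{Avg}_n\mathbb E[\Delta\mathcal L_i(\theta)^2]=\Theta(1/n).
$$

*This applies to incremental SGNS, to its version with a fixed mini-batch size, and to the oracle $p_i=q$. Incremental SGNS has $\varepsilon_n=\Theta(1/n)$.*

*Proof.* Lemma 10 in Appendix A gives $\|q_i-q\|_2\lesssim i^{-1/2}$. This verifies the hypothesis for $p_i=q_i$ and for $p_i=q_{M\lceil i/M\rceil}$. It also gives

$$
\|D_n\|_2\le\sum_{i\le n}\|q_n-p_i\|_2=O(\sqrt n).
$$

The lower bound follows from Theorem 2(b) and Jensen's inequality. Finally, Lemma 10 with $T=1$ gives

$$
\|i(q_i-q_{i-1})-JX_i\|_2\lesssim i^{-1/2}. \tag{4}
$$

No column of $J$ vanishes, so $\mathbb E\,\mathrm{TV}(q_i,q_{i-1})=\Theta(1/i)$. ∎

#### 4.2.2 Upper bound

**Theorem 4.** *For $0<\beta\le3/2$, compensated SGNS satisfies, for all $n$,*

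$$
\varepsilon_n\lesssim n^{-\beta},\qquad \mathbb E|D_n|^2\lesssim n^{2\beta/3}.
$$

*Sketch of proof.* Each block creates a debt of order $\sqrt T$. Repaying it in the next block leaves a target-specific error of order one, because the targets of that block are random. These errors are nearly martingale differences.

When $\lambda=1$, the slow correction keeps their sum at order $\sqrt T$. When $\lambda=0$, there are only $O(T)$ blocks, so no correction is needed. In both cases the table moves by $O(T^{-1/2})$ per block, or $O(T^{-3/2})$ per word. Appendix B.3 contains the complete proof. ∎

### 4.3 Main result

We next pass to optimal solutions. Let $\hat\theta_n$ and $\theta_n^*$ minimize $\mathcal L_{\mathrm I,n}$ and $\mathcal L_{\mathrm B,n}$ over $\Theta_B$. Minimizers exist because the attainable score matrices form a compact set. The *excess batch loss* is

$$
l_n=\mathcal L_{\mathrm B,n}(\hat\theta_n)-\mathcal L_{\mathrm B,n}(\theta_n^*).
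$$

The limiting weights of positive and negative pairs are

$$
\bar P_{w,v}=\sum_{j=1}^c\bigl(\mu_w\Pi^j(w,v)+\mu_v\Pi^j(v,w)\bigr),\qquad \bar N_{w,v}=2ck\,\mu_wq_v.
$$

We say that the model has *full capacity* if $d\ge V$ and $B>\max_{w,v}|\log(\bar P_{w,v}/\bar N_{w,v})|$.

**Lemma 5.** *For every schedule, $l_n\lesssim|D_n|/n$. If the model has full capacity, then*

$$
\frac{\mathbb E|D_n|^2}{Cn^2}-\frac{C}{n^3}\le\mathbb E\,l_n\le\frac{C\,\mathbb E|D_n|^2}{n^2}+\frac C{n^3}.
$$

*Proof.* See Appendix B.4. ∎

**Theorem 6.** *Let $0<\alpha\le1$ and $0<\beta\le3/2$.*

*(i) Compensated SGNS has $\varepsilon_n=O(n^{-\beta})$. For every $d$ and $B$, it satisfies*

$$
\mathbb E\sup_{\theta\in\Theta_B}\Delta\mathcal L_n(\theta)^2=O(n^{-2+2\beta/3}),\qquad \mathbb E\,l_n=O(n^{-1+\beta/3}).
$$

*(ii) For every $d$ and almost every $\theta$, every schedule with $\varepsilon_n=O(n^{-\beta})$ satisfies*

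$$
\operatorname{Avg}_n\mathbb E[\Delta\mathcal L_i(\theta)^2]=\Omega(n^{-2+2\beta/3}).
$$

*(iii) Suppose that the model has full capacity. Then compensated SGNS has $\mathbb E\,l_n=O(n^{-2+2\beta/3})$, and every schedule with $\varepsilon_n=O(n^{-\beta})$ has $\operatorname{Avg}_n\mathbb E\,l_i=\Omega(n^{-2+2\beta/3})$. Every schedule, whatever its cost, has $\operatorname{Avg}_n\mathbb E\,l_i=\Omega(n^{-2})$.*

*Proof.* Part (i) follows from Theorem 4, Eq. (2) and Lemma 5. Part (ii) follows from Lemma 1, Theorem 2(a) and Jensen's inequality.

Applying (ii) and Eq. (1) at one generic $\theta$ gives $\operatorname{Avg}_n\mathbb E|D_i|^2=\Omega(n^{2\beta/3})$. With Theorem 4 and Lemma 5, this proves the first two claims of (iii).

For the last claim, take $w\ne w_i$. By Eq. (3), row $w$ of $D_i-D_{i-1}$ equals $Y_i(w)\,i(q_i-q_{i-1})^\top$ under every schedule. Eq. (4) and $\|Y_i-\mu\|_2\to0$ imply $\mathbb E|D_i-D_{i-1}|\gtrsim1$ for large $i$. Hence $\operatorname{Avg}_n\mathbb E|D_i|^2\gtrsim1$, and Lemma 5 applies. ∎

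The following table compares the orders of the second moment.

| Schedule | Update cost | Second moment | Optimal for this cost? |
|---|---|---|---|
| Incremental SGNS | $n^{-1}$ | $n^{-1}$ | no |
| Compensated, $\beta=3/2$ | $n^{-3/2}$ | $n^{-1}$ | yes |
| Compensated, $\beta=1$ | $n^{-1}$ | $n^{-4/3}$ | yes |
| Compensated, $\beta=3/4$ | $n^{-3/4}$ | $n^{-3/2}$ | yes |

By Theorem 2(b), any schedule with rate $n^{-4/3}$ at a generic $\theta$ must have $\zeta_n=\Omega(n^{-1/3})$. The improvement therefore requires a table that is a worse estimate of $q$ than the original table.

### 4.4 Target-blind case

Call a schedule *target-blind* if $p_i$ is a function of $w_1,\dots,w_{i-1}$ and of randomness independent of the data. Compensated SGNS with $\beta\ge3/4$ has this property after the first word. The next theorem shows that dependence on the target is necessary for smaller $\beta$.

**Theorem 7.** *Suppose that the words are independent with law $\mu$. For large $n$, every target-blind schedule satisfies $\max_{n<i\le2n}\mathbb E|D_i|^2\gtrsim\sqrt n$. With full capacity, it also satisfies $\max_{n<i\le2n}\mathbb E\,l_i\gtrsim n^{-3/2}$.*

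*Proof.* If $\zeta_n\le n^{-1/4}$, apply Theorem 2(b) at one generic $\theta$. Otherwise, use the identity

$$
(I-\mu\mathbf 1^\top)D_{2n}=(f_{2n}-2n\mu)(q_{2n}-q)^\top-\sum_{i\le2n}(X_i-\mu)(p_i-q)^\top.
$$

The first term is bounded in $L^2$ by Lemma 10 and Hölder's inequality. The terms of the sum are martingale differences, so its second moment is

$$
(1-|\mu|^2)\sum_{i\le2n}\mathbb E|p_i-q|^2\gtrsim n\zeta_n^2\ge\sqrt n.
$$

Thus $\mathbb E|D_{2n}|^2\gtrsim\sqrt n$. Lemma 5 gives the statement about $l_i$. ∎

### 4.5 Mini-batch SGNS

Use the blocks of Algorithm 1 with $\gamma=2/3$, treating $w_1$ as a block of its own. The *per-subset schedule* buffers each block and uses $p_i=g(h)$ throughout it, where $h$ is the count vector of that block alone.

**Theorem 8.** *The per-subset schedule satisfies $\varepsilon_n\lesssim1/n$ and $\mathbb E|D_n|^2\lesssim n^{2/3}$. It therefore attains the rates of Theorem 6 for $\beta=1$.*

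*Proof.* Let $G(x)=x\,g(x)^\top-xq^\top-\mu(Jx)^\top$. This function is homogeneous of degree one and bounded on the simplex. It is smooth near $\mu$, where it vanishes together with its derivative. Hence a count vector $x$ with total $\nu$ satisfies $|G(x)|\lesssim|x-\nu\mu|^2/\nu$. By Lemma 9, $G(h)$ and $G(f_s)$ are bounded in $L^2$.

At a block boundary $s$, the linear terms cancel and

$$
D_s=G(f_s)-\sum_{\text{blocks up to }s}G(h).
$$

There are $O(s^{1/3})$ such blocks, so $\|D_s\|_2\lesssim s^{1/3}$.

Consider the next block, of length $T\asymp s^{2/3}$. Lemma 9 and Eq. (5) in Appendix A show that $g(h)$ and $q_s$ are both within $O(T^{-1/2})$ of $q$ in $L^2$. Eq. (3) and Lemma 10 then give $\|D_n-D_s\|_2\lesssim\sqrt T$ throughout the block. The table moves once per block, by $O(T^{-1/2})$ in expectation. Only $O(n^{1/3})$ blocks meet $(n,2n]$, so $\varepsilon_n\lesssim1/n$. ∎

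Theorem 2 allows schedules to see the future, so its lower bound applies to this buffered method too.

## 5 Related Work

The objective difference, the adaptive unigram table and the $O(\log n/n)$ bound are due to Kaji and Kobayashi (2017). Their moment calculations treat distinct positions as independent and use a Taylor approximation when $\alpha<1$. They also compute the signed mean exactly for $\alpha=1$, which we do not revisit. May et al. (2017) independently developed a streaming variant based on reservoir sampling. Peng et al. (2019) adapted the moment analysis to a different objective, defined by successive snapshots of a network. We know of no earlier lower bound over all schedules, or of a second-moment rate below $1/n$ for the difference in Eq. (1).

Oualil and Klakow (2017) observed that in-batch negatives reproduce total unigram counts. Damrich et al. (2022) computed how an in-batch noise distribution depends on the batch size. Theorem 8 bounds the error in the joint target–noise weights and allows smoothing. The entrywise optimum used in Lemma 5 is that of Levy and Goldberg (2014).

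Feeding an accumulated discrepancy back into later decisions is an established idea, used in herding (Welling, 2009) and gradient quantization (Seide et al., 2014). Power laws between tracking error and effort are known for transaction costs (Rogers, 2004) and for the pursuit of Brownian targets (Lifshits and Setterqvist, 2014; Cai et al., 2015). Those problems charge for the tracker's displacement or velocity. Here the table plays the role of the velocity, and the charge is for its variation. In addition, only one random row of the deficit can be corrected at each step.

Freezing the table on short windows is analogous to the use of second differences in approximation theory (DeVore and Lorentz, 1993). Switching and movement budgets have also been studied for regret in online optimization (Sherman and Koren, 2021; Patel, 2026).

## 6 Conclusion and Future Work

For a fixed vocabulary and a positive Markov source, we determined the optimal trade-off between table updates and agreement with the batch SGNS objective. At the update cost of the original algorithm, the second-moment bound can be improved from $\log n/n$ to $n^{-4/3}$, and no further.

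The results concern objectives and their minimizers. They do not include the noise from drawing negative samples or from stochastic gradient descent, and we report no experiments. The constants depend on the vocabulary and the source. Two open questions are their sharp dependence on the word frequencies, and whether quadratic memory is necessary for $\beta<3/4$.

## A Note on Block Counts

Let $\mathcal F_s$ be the $\sigma$-field generated by $w_1,\dots,w_s$. For a block $(s,t]$ of length $T=t-s\ge1$, write

$$
h=f_t-f_s,\qquad \eta=h-T\mu.
$$

Then $\mathbf 1\cdot\eta=0$ and $Jh=J\eta$. For $b\in\mathbb R^V$, let $\operatorname{osc}(b)=\max_vb_v-\min_vb_v$. The norm $|\mu\cdot b|+\operatorname{osc}(b)$ is equivalent to $|b|$.

**Lemma 9.** *For $s\ge0$ and $r\ge1$,*

$$
|\mathbb E[\eta\mid\mathcal F_s]|\lesssim1,\qquad \mathbb E[|\eta|^r\mid\mathcal F_s]\lesssim T^{r/2}.
$$

*For $s\ge1$ and every $b$, we also have $\operatorname{Var}(h\cdot b\mid\mathcal F_s)\ge\rho^2T\operatorname{osc}(b)^2/4$.*

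*Proof.* The series $\phi(w)=\sum_{j\ge0}(\Pi^j(w,\cdot)^\top-\mu)$ converges, and $X_i-\mu=\phi(w_i)-\mathbb E[\phi(w_{i+1})\mid\mathcal F_i]$. Therefore

$$
\eta=\phi(w_{s+1})-\phi(w_{t+1})+\sum_{i=s+1}^t\bigl(\phi(w_{i+1})-\mathbb E[\phi(w_{i+1})\mid\mathcal F_i]\bigr).
$$

The summands are bounded martingale differences. This gives the first bound, and Azuma's inequality in each coordinate gives the second. These two bounds hold for any finite irreducible aperiodic chain.

For the variance, condition also on $w_{s+2},w_{s+4},\dots$. The remaining words in the block, at least $T/2$ of them, become independent. Each takes every value with probability at least $\rho^2$, and so contributes variance at least $\rho^2\operatorname{osc}(b)^2/2$. The law of total variance completes the proof. ∎

Since $g$ is smooth near $\mu$ and bounded, every probability vector $y$ satisfies

$$
|g(y)-q|\lesssim|y-\mu|. \tag{5}
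$$

**Lemma 10.** *Let $1\le T\le s$ and $\xi=t(q_t-q_s)$. For every $r\ge1$,*

$$
\|Y_s-\mu\|_r+\|q_s-q\|_r\lesssim s^{-1/2},\qquad \|\xi-Jh\|_r\lesssim T/\sqrt s,\qquad \|\xi\|_r\lesssim\sqrt T,
$$

*and*

$$
\bigl\|f_tq_t^\top-f_sq_s^\top-hq^\top-\mu(Jh)^\top\bigr\|_r\lesssim T/\sqrt s. \tag{6}
$$

*Proof.* The first bound follows from Lemma 9 and Eq. (5).

Suppose that $Y_s$ and $Y_t$ are within $\mu_{\min}/2$ of $\mu$. Then $q_t-q_s=\bar J(Y_t-Y_s)$, where $\bar J$ is the average Jacobian along the segment between them. It is bounded, and $|\bar J-J|\lesssim|Y_s-\mu|+|Y_t-\mu|$. Since $t(Y_t-Y_s)=\eta-T(Y_s-\mu)$,

$$
\xi-Jh=(\bar J-J)\eta-T\bar J(Y_s-\mu).
$$

By Hölder's inequality, this event contributes $O(\sqrt{T/s}+T/\sqrt s)$ to the $L^r$ norm. Its complement has probability $O(s^{-2r})$ by Markov's inequality, and $|\xi-Jh|\lesssim s$ always. This proves the second bound. The third follows from $Jh=J\eta$ and $T\le s$.

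For Eq. (6), use $f_tq_t^\top-f_sq_s^\top=hq_s^\top+Y_t\xi^\top$. The error is

$$
h(q_s-q)^\top+(Y_t-\mu)\xi^\top+\mu(\xi-Jh)^\top,
$$

and each term has $L^r$ norm $O(T/\sqrt s)$. ∎

The next lemma holds for all $b$ at once. This is what lets Theorem 2 cover schedules that see the future.

**Lemma 11.** *There is an integer $m$, depending only on $\Pi$, with the following property. For $s,T\ge1$, let $h_j$ be the count vector of $(s+(j-1)T,s+jT]$. With probability at least $1/2$,*

$$
\sum_{j=1}^m|h_j\cdot b|\gtrsim\sqrt T\,|b|\qquad\text{for all }b\in\mathbb R^V.
$$

*Proof.* Put $z_j=\mu+(h_j-T\mu)/\sqrt T$, and let $\mathbb E_j$ denote expectation given the words before block $j$. Fix $b$ and set $\omega^2=\mathbb E_j(z_j\cdot b)^2$.

The variance bound of Lemma 9 gives $\operatorname{osc}(b)\lesssim\omega$. The vector $z_j-\mu$ is orthogonal to $\mathbf 1$ and has bounded conditional moments, so $|\mu\cdot b|\le\omega+C\operatorname{osc}(b)\lesssim\omega$. Hence $\mathbb E_j[z_jz_j^\top]\succeq2\kappa I$ for a constant $\kappa>0$.

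The martingale $\sum_{j\le m}(z_jz_j^\top-\mathbb E_j[z_jz_j^\top])$ has second moment $O(m)$. For a sufficiently large constant $m$, Chebyshev's inequality shows that $\sum_jz_jz_j^\top\succeq\kappa mI$ with probability at least $1/2$.

On this event, take any $b$ and put $b'=b+(\sqrt T-1)(\mu\cdot b)\mathbf 1$. Then $h_j\cdot b=\sqrt T\,z_j\cdot b'$. Also $\operatorname{osc}(b')=\operatorname{osc}(b)$ and $|\mu\cdot b'|\ge|\mu\cdot b|$, so $|b'|\gtrsim|b|$. Thus

$$
\sum_j|h_j\cdot b|\ge\sqrt T\Bigl(\sum_j(z_j\cdot b')^2\Bigr)^{1/2}\gtrsim\sqrt T\,|b|.\qquad∎
$$

The last lemma is a standard smoothness inequality (see Pinelis, 1994). We include a proof of the form we need.

**Lemma 12.** *Let $r\ge4$ be even. If random matrices $A,M\in L^r$ satisfy $\mathbb E[M\mid A]=0$, then $\|A+M\|_r^2\le\|A\|_r^2+C_r\|M\|_r^2$.*

*Proof.* Taylor's theorem gives, for some $C_r\ge1$,

$$
|A+M|^r\le|A|^r+r|A|^{r-2}\langle A,M\rangle+C_r\bigl(|A|^{r-2}|M|^2+|M|^r\bigr).
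$$

Set $x=\|A\|_r$ and $y=\|M\|_r$. The linear term has mean zero, so Hölder's inequality bounds the expectation by $x^r+C_r(x^{r-2}y^2+y^r)$. By the binomial theorem, this is at most $(x^2+C_ry^2)^{r/2}$. ∎

## B Complete Proofs

### B.1 Proof of Lemma 1

Let $y=J^\top\Psi^\top\mu$. Let $A$ be the $V\times(V-1)$ matrix with columns $\Psi(\cdot,v)-\Psi(\cdot,V)$ for $v<V$. If $b(p)=0$, then $y=\Psi(p-q)$ lies in the column space of $A$, so $\det[A,y]=0$. This determinant is real analytic in $\theta$. It suffices to show that it is not identically zero.

Take all embeddings along one axis, so that the scores are $x_wz_v$, and impose $x_1=x_2$. Write $\ell(x)=\log(1+e^x)$, so that $\Psi_{w,v}=-\ell(x_wz_v)$. The first two rows of $A$ agree. Hence

$$
\det[A,y]=\pm(y_1-y_2)\det A',
$$

where $A'$ consists of rows $2,\dots,V$ of $A$. We show that neither analytic factor vanishes identically, which implies the same for their product.

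For the first factor, take all $x_w=1$, $z_1=1$, and $z_v=0$ for $v>1$. The vector $\bar\psi=\Psi^\top\mu$ then has $\bar\psi_1<\bar\psi_2=\dots=\bar\psi_V$. Since $y_v=\alpha(q_v/\mu_v)(\bar\psi_v-q\cdot\bar\psi)$, we get $y_1<0<y_2$.

For the second factor, fix distinct positive $z_v$. The Taylor series of $\ell$ at zero has infinitely many nonzero coefficients. A relation $\sum_va_v\ell(xz_v)\equiv0$ would therefore give $\sum_va_vz_v^j=0$ for arbitrarily large $j$. Considering the largest $z_v$ with $a_v\neq0$ shows that $a=0$. The functions $x\mapsto\ell(xz_v)-\ell(xz_V)$, $v<V$, are thus linearly independent, and some choice of $x_2,\dots,x_V$ makes $A'$ invertible. ∎

### B.2 Proof of Theorem 2

Let $Z_i=\langle D_i,\Psi\rangle$ and take $m$ from Lemma 11. Fix integers $1\le T\le n/(2m)$ and $n<s\le3n/2$, and put $s_j=s+jT$. For any random probability vector $p$, Eq. (6) gives

$$
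Z_{s_j}-Z_{s_{j-1}}=h_j\cdot b(p)-\sum_{i=s_{j-1}+1}^{s_j}X_i^\top\Psi(p_i-p)+e_j,\qquad \mathbb E|e_j|\lesssim\frac T{\sqrt n}.
$$

Because $\theta$ is generic, $|b(p)|$ is bounded below. Lemma 11 therefore gives $\mathbb E\sum_j|h_j\cdot b(p)|\gtrsim\sqrt T$, however $p$ depends on the data. It follows that

$$
2\sum_{j=0}^m\mathbb E|Z_{s_j}|\ge\frac{\sqrt T}{C}-\frac{CT}{\sqrt n}-C\sum_{i=s+1}^{s+mT}\mathbb E|p_i-p|. \tag{7}
$$

We sum Eq. (7) over the $\lfloor n/2\rfloor$ values of $s$. All indices lie in $(n,2n]$. Each appears at most $m+1$ times on the left and belongs to at most $mT$ of the windows $(s,s+mT]$.

For (a), choose $p=p_s$. Then

$$
\sum_{i=s+1}^{s+mT}|p_i-p_s|\le2mT\sum_{i=s+1}^{s+mT}\mathrm{TV}(p_i,p_{i-1}),
$$

and the summation yields

$$
\operatorname{Avg}_n\mathbb E|Z_i|\ge\frac{\sqrt T}{C}-C\Bigl(\frac T{\sqrt n}+T^2\varepsilon_n\Bigr).
$$

Take $T=\lfloor\delta\min\{\varepsilon_n^{-2/3},n\}\rfloor$ for a constant $\delta\le1/(2m)$. The subtracted terms are at most $C(\delta^{1/2}+\delta^{3/2})\sqrt T$, so a small enough $\delta$ leaves a bound of order $\sqrt T$. If $\varepsilon_n\le\delta^{3/2}$ and $n\ge1/\delta$, then $T\ge1$ and $T\asymp\min\{\varepsilon_n^{-2/3},n\}$.

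For (b), choose $p=q$. The same summation gives $T\zeta_n$ in place of $T^2\varepsilon_n$. Take $T=\lfloor\delta\min\{\zeta_n^{-2},n\}\rfloor$, for which the subtracted terms are at most $2C\delta^{1/2}\sqrt T$.

Finally, Eq. (1) gives $|\Delta\mathcal L_i(\theta)|\ge ck|Z_i|/n$ for $i\le2n$. ∎

### B.3 Proof of Theorem 4

Consider a block $(s,t]$ of Algorithm 1. Its length satisfies $s^\gamma\le T\le\min\{2s^\gamma,s\}$. Let $Q_s$ be the account before line 4, and let $Q\in\{Q_s,0\}$ be its value afterwards. Both are $\mathcal F_s$-measurable. Decompose

$$
a=Q^\top\mathbf 1,\qquad R=Q-\mu a^\top,
$$

and define $a_s,R_s$ from $Q_s$ in the same way. The columns of $R$ are orthogonal to $\mathbf 1$. Moreover, $|a|\le|a_s|$, $|R|\le|R_s|$ and $|Q|\le|a|+|R|$.

**The recursion.** Line 6 reads

$$
Q_t=Q+Y_t\xi^\top-\frac{ha^\top}{T}-\lambda\frac{\operatorname{diag}(h)Q}{T^2}.
$$

Put $\Sigma=\operatorname{diag}(\mu)-\mu\mu^\top$ and $\bar\eta=\mathbb E[\eta\mid\mathcal F_s]$. Taking column sums, and then subtracting $\mu a_t^\top$, gives

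$$
a_t=\xi-\lambda\frac{Q^\top h}{T^2},\qquad
R_t=\Bigl(I-\frac{\lambda\Sigma}{T}\Bigr)R-\frac{(\eta-\bar\eta)a^\top}{T}+U, \tag{8}
$$

where

$$
U=(Y_t-\mu)\xi^\top-\frac{(\bar\eta+\lambda\Sigma\mu)a^\top}{T}-\lambda\frac{(\operatorname{diag}(\eta)-\mu\eta^\top)Q}{T^2}.
$$

The symmetric matrix $\Sigma$ preserves $\mathbf 1^\perp$. Its eigenvalues there lie in $[\mu_{\min},1]$, because $x^\top\Sigma x=\min_z\sum_w\mu_w(x_w-z)^2$. The first term of $R_t$ therefore has norm at most $(1-\lambda\mu_{\min}/T)|R|$.

Fix an even $r\ge4$. The second term of $R_t$ has mean zero given $\mathcal F_s$, and Lemma 9 bounds its $L^r$ norm by $C\|a\|_r/\sqrt T$. Lemmas 9 and 10 give

$$
\|U\|_r\lesssim\sqrt{T/s}+\|a\|_r/T+\lambda\|R\|_r/T^{3/2}.
$$

**Bounding the account.** We find $K,L\ge1$ such that at every block boundary

$$
\|a_s\|_r\le Ks^{\gamma/2},\qquad\|R_s\|_r\le LKs^{\gamma/2}. \tag{9}
$$

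Assume Eq. (9) at $s$, and set $A=(1-\lambda\mu_{\min}/T)LKs^{\gamma/2}$. Since $\mu_{\min}\le1/2$, we have $A\ge LKs^{\gamma/2}/2$. Lemma 12 and the estimates above give

$$
\|R_t\|_r\le\sqrt{A^2+CK^2}+C\Bigl(\sqrt{T/s}+\frac K{\sqrt T}+\frac{\lambda LK}{T}\Bigr).
$$

Use $\sqrt{A^2+CK^2}\le A+CK^2/(2A)$ and $2s^{-1/2}\le1/T+T/s$. We obtain

$$
\frac{\|R_t\|_r}{LKs^{\gamma/2}}\le1-\frac{\lambda\mu_{\min}}T+\frac{C_1}{L}\Bigl(\frac1T+\frac Ts\Bigr)+\frac{C_1\lambda}{T^{3/2}}. \tag{10}
$$

Eq. (8) and $|h|\le T$ also give

$$
\|a_t\|_r\le\bigl(C_2+(L+1)K/T\bigr)s^{\gamma/2}. \tag{11}
$$

The constants $C_1,C_2$ do not depend on $K,L,s$. Make the following choices in order.

1. Set $L=\max\{1,\,2C_1/\mu_{\min},\,8C_1/\gamma\}$.
2. Choose a boundary $s_0$ such that $C_1T^{-1/2}\le\mu_{\min}/2$ and $T\ge2(L+1)$ whenever $s\ge s_0$.
3. Choose $K\ge\max\{1,2C_2\}$ so that Eq. (9) holds at all boundaries up to $s_0$. This is possible because the account takes finitely many values at those boundaries.

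Let $s\ge s_0$. If $\lambda=1$, the negative term in Eq. (10) absorbs the terms in $1/T$ and $T^{-3/2}$. If $\lambda=0$, then $\gamma\ge1/2$, so $1/T\le T/s$. In either case the right side of Eq. (10) is at most

$$
1+\frac{\gamma T}{4s}\le\Bigl(1+\frac Ts\Bigr)^{\gamma/2}=\Bigl(\frac ts\Bigr)^{\gamma/2}.
$$

Eq. (11) gives $\|a_t\|_r\le Ks^{\gamma/2}$. This proves Eq. (9) by induction. Hence $\|Q_s\|_r\lesssim\sqrt T$ for every $r$.

**Resets.** Before the test in line 4, $\max_w|u(w)|\lesssim|Q_s|/T$. A reset requires this maximum or $|q_s-q|$ to be at least $q_{\min}/2$. Both have $L^r$ norm $O(s^{-\gamma/2})$ for every $r$. By Markov's inequality, the reset probability decays faster than any power of $s$.

Comparing line 6 with Eq. (3), and using $D_1=0$, shows that $D_s-Q_s$ is the sum of the accounts discarded at earlier resets. Therefore

$$
\|D_s-Q_s\|_2\le\sum_{\text{boundaries }s'<s}\|Q_{s'}\|_4\,\Pr[\text{reset at }s']^{1/4}\lesssim1.
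$$

**The deficit.** For $s<n\le t$, Eq. (3) and Lemma 10 give

$$
\|D_n\|_2\le\|D_s\|_2+\|n(q_n-q_s)\|_2+T\,\bigl\|\max_w|u(w)|\bigr\|_2\lesssim\sqrt T.
$$

Thus $\mathbb E|D_n|^2\lesssim n^\gamma=n^{2\beta/3}$.

**The update cost.** Within a block, consecutive distributions differ by $O(\lambda|Q|/T^2)$. Their total expected movement is therefore $O(T^{-1/2})$. If $u'$ denotes the correction in the next block, then

$$
\mathbb E\,\mathrm{TV}(p_{t+1},p_t)\lesssim\mathbb E\Bigl[|q_t-q_s|+\max_w|u(w)|+\max_w|u'(w)|\Bigr]\lesssim T^{-1/2}.
$$

There are $O(n^{1-\gamma})$ blocks meeting $[n,2n]$, each with $T\asymp n^\gamma$. Hence $\varepsilon_n\lesssim n^{-3\gamma/2}=n^{-\beta}$. ∎

### B.4 Proof of Lemma 5

As in Kaji and Kobayashi (2017), the optimality of $\hat\theta_n$ gives $l_n\le\Delta\mathcal L_n(\hat\theta_n)-\Delta\mathcal L_n(\theta_n^*)$. Eq. (2) is uniform in $\theta$, so it applies to these data-dependent parameters and proves the first claim.

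Now assume full capacity. Let $P_{w,v}$ be the number of positive pairs $(w,v)$ divided by $n$, and put

$$
N=2ck\,Y_nq_n^\top,\qquad N'=\frac{2ck}{n}\sum_{i\le n}X_ip_i^\top=N-\frac{2ck}{n}D_n.
$$

The entries of $N$ and $N'$ lie in $[0,2ck]$. With scores $x_{w,v}$ and $\ell(x)=\log(1+e^x)$,

$$
\mathcal L_{\mathrm B,n}=\sum_{w,v}\bigl(P_{w,v}\,\ell(-x_{w,v})+N_{w,v}\,\ell(x_{w,v})\bigr).
$$

The objective $\mathcal L_{\mathrm I,n}$ has $N'$ in place of $N$. Since $d\ge V$, all scores can be chosen independently in $[-B,B]$.

Choose a compact neighborhood of $(\bar P,\bar N)$ on which all entries are positive and $|\log(P_{w,v}/N_{w,v})|\le B-\delta$ for some $\delta>0$. Let $\mathcal G$ be the event that $(P,N)$ lies in it.

Up to $O(1/n)$, the matrix $P$ is a linear function of the empirical distribution of consecutive $(c+1)$-tuples. These tuples form a finite irreducible aperiodic chain. The moment bound in Lemma 9, together with Lemma 10 and Markov's inequality, gives $\Pr[\mathcal G^c]\lesssim n^{-3}$.

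Work on $\mathcal G$ with one entry, omitting its indices. The batch minimizer is $x^*=\log(P/N)$. The incremental minimizer $\hat x$ is $\log(P/N')$ clipped to $[-B,B]$, with $\hat x=B$ if $N'=0$. Because $x^*$ is at least $\delta$ from the endpoints,

$$
|\hat x-x^*|\asymp\min\{1,|\log(N/N')|\}\asymp|N-N'|.
$$

The second comparison uses that $N$ is bounded below and that $N,N'\le2ck$.

The batch loss of this entry has derivative zero at $x^*$. Its second derivative, $(P+N)\sigma(x)\sigma(-x)$, is bounded above and below by positive constants on $[-B,B]$. Summing over entries gives $l_n\asymp|D_n|^2/n^2$ on $\mathcal G$. Both quantities are bounded on $\mathcal G^c$, so taking expectations completes the proof. ∎
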